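# Trading Side Information for Regret in Online Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear regression with square loss, labels in $[-1,1]$ and an unrestricted comparator, in a fixed dimension $d\ge2$. Malek and Bartlett showed that one scale matrix $\Sigma$, announced before play, can replace advance knowledge of the covariates. We determine how far this announcement can be shortened. Suppose that the eigenvalues of $\Sigma$ are known, with condition number $\kappa$, and that an encoder who sees all $T$ covariates, but no labels, sends an arbitrary message of $b$ nats. We give an explicit formula for the optimal regret. It is accurate to $O(\ln T)$ once $T$ exceeds a polynomial in $\ln\kappa$, and to $o(\ln\kappa)$ whenever $\ln T\ll\ln\kappa\ll T$. The formula is piecewise linear in $b$, and it vanishes only when the message is long enough to specify $\Sigma$ up to a constant factor. If the learner knows only that $I\preceq\Sigma\preceq\kappa I$, the optimal regret, in the same regimes and to the same accuracy, is $\max_{1\le k<d}\big((d-k)\ln\kappa-2b/k\big)_+$. Our lower bounds use only covariate sequences on which the Malek–Bartlett strategy, given $\Sigma$, is exactly minimax.

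## 1 Introduction

In online linear regression, a learner sees $x_t\in\mathbb R^d$, predicts $\hat y_t$, and then sees a label $y_t\in[-1,1]$. After $T$ rounds its regret is

$$\mathcal R_T=\sum_{t=1}^T(\hat y_t-y_t)^2-\min_{\theta\in\mathbb R^d}\sum_{t=1}^T(\theta^\top x_t-y_t)^2 .$$

We call a covariate sequence that spans $\mathbb R^d$ a *design*. Bartlett et al. [2015] found the minimax strategy for a known design that satisfies a box condition. Malek and Bartlett [2018] showed that this strategy depends on the future only through one positive definite matrix $\Sigma$, the *scale matrix* of the design. They closed by suggesting that one might bound the cost of misspecifying $\Sigma$, and perhaps adapt to it.

Their result compresses a design into a matrix. It is natural to ask whether a much shorter summary would do if we gave up exact optimality. We allow every possible summary, as in Figure 1.

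> Given: a class $\mathcal X$ of designs of length $T$, and $b\ge0$
> - The learner fixes an encoder $\phi$ on $\mathcal X$ with at most $e^b$ values
> - The adversary chooses $x_1^T\in\mathcal X$, and the learner receives $\phi(x_1^T)$
> - For $t=1,\dots,T$: the learner sees $x_t$, predicts $\hat y_t$, and sees $y_t\in[-1,1]$
>
> Figure 1: Regression with $b$ nats of side information

**Definition 1.** *$V(\mathcal X,b)$ is the infimum, over encoders and prediction strategies, of the worst-case regret in Figure 1.*

**Our contributions** Let $\lambda=(\lambda_1\le\dots\le\lambda_d)$ be the spectrum of $\Sigma$, and put $\kappa=\lambda_d/\lambda_1$ and $g_k=\ln(\lambda_{k+1}/\lambda_k)$. Define

$$\Phi_\lambda(b)=\min\left\{\sum_{k=1}^{d-1}\Big((d-k)g_k-\frac{2b_k}{k}\Big)_+\;:\;b_k\ge0,\ \sum_k b_k\le b\right\}.\tag{1}$$

For fixed $d\geq 2$, we show that $\Phi_\lambda(b)$ is the optimal regret over designs whose scale matrix has spectrum $\lambda$. The error is $O(\ln T)$ if $T$ exceeds a polynomial in $\ln\kappa$, and $o(\ln\kappa)$ if $\ln T\ll\ln\kappa\ll T$.

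The minimum in (1) is attained by filling $b_1,b_2,\dots$ in order. The $k$th piece of $\Phi_\lambda$ therefore has slope $-2/k$ and length $k(d-k)g_k/2$, and the function reaches zero at

$$b^*(\lambda)=\tfrac12\sum_{j<i}\ln(\lambda_i/\lambda_j).$$

With $b^*(\lambda)+O(1)$ nats one can write down $\Sigma$ up to a constant factor. So in these regimes $\Sigma$ is incompressible: no substantially shorter message about the design gives even logarithmic regret.

In the same regimes and to the same accuracy, knowing only that $I\preceq\Sigma\preceq\kappa I$ costs regret $(d-1)\ln\kappa$, and removing this cost takes $\frac12\lfloor d^2/4\rfloor\ln\kappa$ nats. The constraints that Malek and Bartlett place on the adversary do not change these leading terms.

**Outline** Section 2 reviews the scale matrix. Section 3 proves the upper bound by rounding it. Section 4 proves the matching lower bound, which is our main result, and Section 5 combines the two. The appendix checks that the hard designs obey the constraints.

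**Related Work** The forecaster of Vovk [2001] and Azoury and Warmuth [2001] has logarithmic regret when its regularizer suits the data. Gaillard et al. [2019] tuned it with the final Gram matrix and obtained regret $d\ln(1+T/d)+d$. Mayo et al. [2022] adapted to an unknown scalar regularizer by aggregation. Qian et al. [2024] separated known from unknown designs for clipped linear predictors.

The closest lower bound is due to Chen et al. [2026]. With no side information and no limit on scale, they proved regret $O(\ln T)$ for $d=1$ and linear regret for $d\ge2$. A lower bound of this kind extends to short messages, because aggregating over all messages gives $V(\mathcal X,b)\ge V(\mathcal X,0)-2b$. Even with the exact value of $V(\mathcal X,0)$, that argument yields only the first piece of (1). For $I\preceq\Sigma\preceq\kappa I$ it shows that order $d\ln\kappa$ nats are needed, whereas the truth is of order $d^2\ln\kappa$.

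Figure 1 is an instance of online computation with advice [Boyar et al., 2017]. Our adversary descends from the binary search adversary for thresholds [Littlestone, 1988]. Splitting entropy across scales and then projecting is in the spirit of Hochman and Shmerkin [2012], and our rounding follows Babai [1986].

## 2 The Scale Matrix

Throughout, $C$ and $O(\cdot)$ denote constants that depend only on $d$, and $C$ may change from line to line. Matrices $A,A'$ are *within a factor $c$* if $c^{-1}A'\preceq A\preceq cA'$.

Let $\Pi_t=\sum_{u\le t}x_ux_u^\top$ and $s_t=\sum_{u\le t}y_ux_u$. Define $P_T=\Pi_T^{-1}$ and $P_{t-1}=P_t+P_tx_tx_t^\top P_t$. The scale matrix is $\Sigma=P_0^{-1}$. Write

$$Q_t=P_t^{-1},\qquad h_t=x_t^\top P_tx_t,\qquad R_t=Q_t-\Pi_t .$$

By the Sherman–Morrison formula, the forward recursion of Malek and Bartlett takes the form

$$Q_t=Q_{t-1}+\frac{x_tx_t^\top}{1+h_t},\qquad\text{where } h_t\ge0\text{ solves } h_t+h_t^2=x_t^\top Q_{t-1}^{-1}x_t.\tag{2}$$

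Hence

$$R_t=R_{t-1}-\frac{h_t}{1+h_t}x_tx_t^\top .\tag{3}$$

We think of $R_t$ as the unspent budget, which decreases from $\Sigma$ to $0$. Conversely, (2) can be run from any $Q_0\succ0$, and it still gives $h_t=x_t^\top Q_t^{-1}x_t$. If it ends with $R_T=0$, then $Q_0$ is the scale matrix of the sequence.

With unit label bounds, the *box condition* and the *continuation condition with budget $\gamma$* are

$$\sum_{u<t}|x_t^\top P_tx_u|\le1\quad\text{for all }t,\tag{B}$$

$$s_t^\top(\Pi_t^\dagger-P_t)s_t+\sum_{u\le t}h_u\le\gamma\quad\text{for all }t\text{ and all }y_1^t\in[-1,1]^t.\tag{C}$$

Replacing each $x_t$ by $Ax_t$, with $A$ invertible, preserves both conditions and replaces $\Sigma$ by $A\Sigma A^\top$. Under (B), the strategy $\hat y_t=x_t^\top P_ts_{t-1}$ is minimax for the design, and its worst-case regret is $\sum_th_t$ [Malek and Bartlett, 2018, Theorems 1 and 2]. By (2), it needs only $\Sigma$ in advance.

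Let $\mathcal X(\lambda)$ be the set of designs of length $T$ whose scale matrix has spectrum $\lambda$. Let $\mathcal X(\lambda,\gamma)$ be the subset satisfying (B) and (C).

**Lemma 1.** *Every design satisfies $\Sigma\preceq\Pi_T\preceq(T+1)\Sigma$ and $\sum_th_t\le2d\ln(T+1)$.*

*Proof.* By (3), $\Sigma=\sum_t\frac{h_t}{1+h_t}x_tx_t^\top\preceq\Pi_T$. Take $\theta$ with $\theta^\top\Pi_T\theta=1$ and let $p_t=(\theta^\top x_t)^2$, so that $\sum_tp_t=1$. Since $h_t\ge x_t^\top\Pi_T^{-1}x_t\ge p_t$, the Cauchy–Schwarz inequality gives

$$\theta^\top\Sigma\theta\ge\sum_t\frac{p_t^2}{1+p_t}\ge\frac1{T+1}.$$

Finally, $Q_t\succeq x_tx_t^\top$ implies $h_t\le1$, and (2) implies $\det Q_t=(1+h_t)\det Q_{t-1}$. Thus $\sum_th_t\le2\sum_t\ln(1+h_t)=2\ln(\det\Pi_T/\det\Sigma)$. ∎

## 3 Rounding the Scale Matrix

The encoder will send a coarse lower approximation of $\Sigma$. An approximation with a flatter spectrum is cheaper to describe.

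**Lemma 2.** *There is a constant $C_1=C_1(d)\geq 1$ with the following property. For any $0<\nu_1\le\dots\le\nu_d$ there is a set $\mathcal N$ of at most $C_1\prod_{j<i}\sqrt{\nu_i/\nu_j}$ positive definite matrices, each of determinant $\prod_i\nu_i$, such that every $\Sigma$ whose ordered eigenvalues satisfy $\lambda_i(\Sigma)\ge\nu_i$ has some $\Sigma'\in\mathcal N$ with $\Sigma'\preceq C_1\Sigma$.*

*Proof.* After a permutation of the coordinates, Cholesky factorization with largest-diagonal pivoting gives

$$\Sigma=\sum_i\delta_iu_iu_i^\top,\qquad \delta_1\le\dots\le\delta_d,\qquad u_i\in e_i+\operatorname{span}(e_1,\dots,e_{i-1}),\qquad\|u_i\|_\infty\le1.$$

A unit triangular matrix with bounded entries has a bounded inverse, so $\delta_i\ge\lambda_i(\Sigma)/C$. In the norm $\|v\|_*=(v^\top\Sigma^{-1}v)^{1/2}$, we get $\sqrt{\nu_i}\|u_i\|_*=\sqrt{\nu_i/\delta_i}\le C$.

We round the $u_i$ in order. Given $u_1',\dots,u_{i-1}'$, write $u_i=e_i+\sum_{j<i}c_{ij}u_j'$. Round $c_{ij}$ to a nearest multiple $c_{ij}'$ of $\sqrt{\nu_j/\nu_i}$, and set $u_i'=e_i+\sum_{j<i}c_{ij}'u_j'$. Then

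$$\|u_i'\|_\infty\le1+\sum_{j<i}\|u_j'\|_\infty,\qquad\sqrt{\nu_i}\|u_i'\|_*\le C+\sum_{j<i}\sqrt{\nu_j}\|u_j'\|_* .$$

The first inequality bounds the $u_i'$, and hence the $c_{ij}$, by a constant. So $c_{ij}'$ takes at most $C\sqrt{\nu_i/\nu_j}$ values. These values and the permutation determine $\Sigma'=\sum_i\nu_iu_i'u_i'^\top$, whose determinant is $\prod_i\nu_i$. The second inequality gives $\sqrt{\nu_i}\|u_i'\|_*\le C$, so $\Sigma'\preceq C\Sigma$. ∎

**Theorem 1.** *For all $T\ge d\ge2$, spectra $\lambda$ and $b\ge0$, there are an encoder with at most $e^b$ values and a strategy such that*

$$\mathcal R_T\le\Phi_\lambda(b)+\ln\frac{\det\Sigma}{\prod_i\lambda_i}+C\ln T$$

*on every design with $\lambda_i(\Sigma)\ge\lambda_i$ for all $i$. In particular, $V(\mathcal X(\lambda),b)\le\Phi_\lambda(b)+C\ln T$.*

*Proof.* If $b\ge\ln C_1$, take an optimal allocation $(b_k)$ in (1) for the budget $b-\ln C_1$. Define $\nu_1=\lambda_1$ and

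$$\ln\frac{\nu_{k+1}}{\nu_k}=\min\Big\{g_k,\frac{2b_k}{k(d-k)}\Big\}.$$

Then $\nu_i\le\lambda_i$, the set in Lemma 2 has at most $e^b$ members, and $\sum_i\ln(\lambda_i/\nu_i)=\Phi_\lambda(b-\ln C_1)$. The encoder sends $\Sigma'$. If $b<\ln C_1$, it sends nothing and we take $\Sigma'=\lambda_1I$. Since $\Phi_\lambda$ is 2-Lipschitz, both cases give

$$\Sigma'\preceq C_1\Sigma,\qquad\ln\frac{\prod_i\lambda_i}{\det\Sigma'}\le\Phi_\lambda(b)+C.$$

For any $A\succ0$ and labels in $[-1,1]$, the forecaster $\hat y_t=x_t^\top(A+\Pi_t)^{-1}s_{t-1}$ has regret at most

$$\theta^\top A\theta+\ln\frac{\det(A+\Pi_T)}{\det A}$$

against each $\theta$ [Cesa-Bianchi and Lugosi, 2006, Theorem 11.8, after a change of coordinates]. Take $A=\Sigma'/(C_1T)$. The least squares solution has $\theta^\top\Pi_T\theta\le T$, so Lemma 1 gives $\theta^\top A\theta\le1$ and $A+\Pi_T\preceq(T+2)\Sigma$. The bound follows. ∎

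## 4 The Lower Bound

The encoder of Theorem 1 looks only at $\Sigma$. We now show that an encoder gains essentially nothing by looking at the whole design.

**Theorem 2.** *For each $d\ge2$ there is a constant $C_2$ such that the following holds. Let $\lambda$ have condition number $\kappa$, let $K\ge C_2$ be an integer, and put $N=K^{6d+8}$. Suppose that $T\ge C_2N(1+\ln\kappa)$, and let $\gamma=C_2(N+\ln T)$. Then, for every $b\ge0$,*

$$V(\mathcal X(\lambda,\gamma),b)\ge\Phi_\lambda(b)-C_2\Big(\ln T+\frac{\ln\kappa}{K}\Big).$$

The proof hides about $b^*(\lambda)$ nats in the design, as a sequence of matrices of base-$K$ digits. Between the scales $\lambda_k$ and $\lambda_{k+1}$, these matrices have $k$ columns. The labels disclose one column of each matrix before the covariates do, and the learner pays about 2 for every nat that it learns this way. Because the encoder does not know which column will be used, it has to describe all $k$ of them. This accounts for the slope $-2/k$.

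We take $C_2$ large, so $K$ and $T$ may be assumed to exceed any given constant.

### 4.1 Hiding Digits in the Design

Let $a_i=\sqrt{\lambda_i}$ and $\Omega=T^4$. For $k=1,\dots,d-1$, *phase $k$* consists of

$$n_k=\max\Big\{0,\Big\lfloor\frac{g_k/2-2\ln\Omega}{\ln K}\Big\rfloor\Big\}$$

*stages*, with scales $\Omega a_k,\ K\Omega a_k,\dots,K^{n_k-1}\Omega a_k$. Number all stages in order as $\ell=1,\dots,n$, and note that $n\le\ln\kappa$. Write $k(\ell)$ for the phase of stage $\ell$ and $S_\ell$ for its scale. Then

$$S_{\ell+1}\ge KS_\ell,\qquad\Omega a_{k(\ell)}\le S_\ell\le a_{k(\ell)+1}/\Omega.\tag{4}$$

Stage $\ell$ carries a matrix of digits $D^\ell_{ij}\in\{0,\dots,K-2\}$, indexed by $j\le k(\ell)<i$. Leaving out the digit $K-1$ will make the digits decodable. Given $D=(D^1,\dots,D^n)$, define, recursively in $i$,

$$c_i^\ell=\frac1{KS_\ell}\sum_{j\le k(\ell)}D^\ell_{ij}v_j\quad(k(\ell)<i),\qquad v_i=a_i\Big(e_i-\sum_{\ell:\,k(\ell)<i}c_i^\ell\Big).$$

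For $i>k(\ell)$, also define

$$q_i^\ell=S_\ell\Big(e_i-\sum_{\ell'<\ell}c_i^{\ell'}\Big).$$

Thus $q_i^\ell$ is a rescaled version of $v_i$ that uses only the digits $D^{<\ell}$ of earlier stages. Let $G$ be the matrix with columns $v_1,\dots,v_d$.

**Lemma 3.** *In (a) and (b), let $\ell$ be a stage of phase $k$ and let $i>k$.*

*(a) The vectors $v_1,\dots,v_k$ and $q_i^\ell$ are determined by $D^{<\ell}$.*

*(b) In the basis $v_1,\dots,v_d$, the $j$th coordinate of $q_i^\ell$ lies in $[0,1/\Omega]$ if $j>k$. If $j\le k$, it equals $(D^\ell_{ij}+\tau)/K$ for some $\tau\in[0,1-1/K]$.*

*(c) Some matrix $\Sigma_D$ with spectrum $\lambda$ is within a factor $1+C/\Omega$ of $GG^\top$.*

*Proof.* Part (a) holds because $v_j$ involves only the phases before $j$. For (b), eliminate $e_i$ to get

$$q_i^\ell=\frac{S_\ell}{a_i}v_i+S_\ell\sum_{\ell'\ge\ell,\ k(\ell')<i}c_i^{\ell'}.$$

For $j\le k$, the stages $\ell'>\ell$ contribute $\tau\le(K-2)\sum_{u\ge1}K^{-u}\le1-1/K$. For $k<j<i$, only later phases contribute, and (4) bounds their total by $2/\Omega^2$. The $i$th coordinate is $S_\ell/a_i\le1/\Omega$, and the remaining coordinates vanish.

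For (c), induction on $i$ and (4) give $\|v_i/a_i-e_i\|\le4d^2/\Omega$. Hence $G=(I+E)\operatorname{diag}(a_i)$ with $\|E\|\le C/\Omega$, and the singular values of $G$ are $a_i(1+O(1/\Omega))$. Keep an eigenbasis of $GG^\top$ and replace its ordered eigenvalues by $\lambda_1,\dots,\lambda_d$. ∎

Let $m=\lfloor T/(2d+1)\rfloor$. The *body* of the design is the following sequence. For $k=1,\dots,d$:

1. Play $m$ copies of $v_k$. We call these rounds *anchors*.
2. If $k<d$, then for each stage $\ell$ of phase $k$ in order, and each $i>k$, play $N$ copies of $q_i^\ell/K$. We call these rounds *probes*.

There are at most $ndN\le m$ probes. Let $w_t$ be the coordinate vector of the $t$th covariate in the basis $v_1,\dots,v_d$. Anchors have $w_t=e_k$, and probes have $\|w_t\|\le\sqrt d/K$.

The anchors serve to enforce the constraints. The next lemma is proved in Appendix A.

**Lemma 4.** *There is a number $\sigma>0$, independent of $D$, such that for every $D$ the sequence $(w_t)$ extends to length $T$, with all $\|w_t\|\le1$, and the design $x_t=\sigma^{-1/2}Gw_t$ belongs to $\mathcal X(\lambda,\gamma)$.*

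Fix one such design for each $D$.

### 4.2 Disclosing One Column

For a permutation $\pi$ of $\{1,\dots,d\}$, let $z_j=K^{-3\pi(j)}$ and $\mu_t=z^\top w_t$. The comparator $\theta=\sigma^{1/2}G^{-\top}z$ predicts exactly $\mu_t$, and $|\mu_t|\le1/K$.

On probes, draw labels in $\{-1,1\}$ with means $\mu_t$, independently given $D$. On all other rounds, set $y_t=\mu_t$. Let $Y_\ell$ denote the probe labels of stage $\ell$, and let $j(k)$ be the index $j\le k$ that minimizes $\pi(j)$.

The design does not depend on $\pi$. If $\pi$ is uniformly random, then $j(k)$ is uniform on $\{1,\dots,k\}$. A single comparator therefore selects a uniformly distributed column in every phase.

**Lemma 5.** *Fix $\pi$ and any distribution of $D$. If stage $\ell$ is in phase $k$, then column $j(k)$ of $D^\ell$ has conditional entropy at most $C/K$ given $Y_\ell$.*

*Proof.* Write $j=j(k)$, fix $i>k$, and let $\mu$ be the common mean of the $N$ labels for $q_i^\ell$. We use Lemma 3(b) to expand $K^2\mu/z_j$. Coordinate $j$ contributes $D^\ell_{ij}+\tau$. The other coordinates contribute a nonnegative amount that is at most $dK^{-2}+dK^{3d}/\Omega\le1/(2K)$. Therefore

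$$D^\ell_{ij}\le K^2\mu/z_j\le D^\ell_{ij}+1-\frac1{2K}.$$

The empirical mean $\bar y$ of these labels thus identifies $D^\ell_{ij}$ whenever $|\bar y-\mu|<z_j/(4K^3)$. By Chebyshev's inequality, this fails with probability at most $16K^{6d+6}/N=16/K^2$. Apply Fano's inequality and sum over $i$. ∎

**Lemma 6.** *Fix $\pi$ and any distribution of $D$ under which the message is constant. Every strategy satisfies*

$$\mathbb E\,\mathcal R_T\ge2(1-K^{-2})\sum_{\ell=1}^nI(D^\ell;Y_\ell\mid D^{<\ell}).$$

*Proof.* The comparator has zero loss outside the probes, so we may discard those rounds. For a probe $t$ in stage $\ell$, let $\mathcal G_t=(D^{<\ell},y_1^{t-1})$. By Lemma 3(a), $\hat y_t$ is a function of $\mathcal G_t$. With $\bar\mu_t=\mathbb E[\mu_t\mid\mathcal G_t]$,

$$\mathbb E\big[(\hat y_t-y_t)^2-(\mu_t-y_t)^2\big]=\mathbb E(\hat y_t-\mu_t)^2\ge\mathbb E(\bar\mu_t-\mu_t)^2.$$

The relative entropy between the distributions on $\{-1,1\}$ with means $\mu$ and $\bar\mu$ has second derivative $1/(1-\mu^2)$ in $\mu$. For means in $[-1/K,1/K]$, it is therefore at most $(\mu-\bar\mu)^2/(2(1-K^{-2}))$. So the last display is at least $2(1-K^{-2})I(D;y_t\mid\mathcal G_t)$.

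The anchor labels are constants. By the chain rule, the information terms of stage $\ell$ add up to $I(D;Y_\ell\mid D^{<\ell},Y_{<\ell})$. Put $J_\ell=I(D;Y_{<\ell}\mid D^{<\ell})$. Two more applications of the chain rule give

$$\begin{aligned}I(D;Y_\ell\mid D^{<\ell},Y_{<\ell})&=I(D;Y_{\le\ell}\mid D^{<\ell})-J_\ell\\&=I(D^\ell;Y_{\le\ell}\mid D^{<\ell})+J_{\ell+1}-J_\ell\\&\ge I(D^\ell;Y_\ell\mid D^{<\ell})+J_{\ell+1}-J_\ell .\end{aligned}$$

Sum over $\ell$ and use $J_1=J_{n+1}=0$. ∎

*Proof of Theorem 2.* Fix an encoder and a strategy. Some message is sent on at least a fraction $e^{-b}$ of all digit sequences. Let $D$ be uniform on those sequences, and define

$$H_k=\sum_{\ell:\,k(\ell)=k}H(D^\ell\mid D^{<\ell}),\qquad b_k=k(d-k)n_k\ln(K-1)-H_k .$$

Phase $k$ contains $k(d-k)n_k$ digits, so $b_k\ge0$. Since $\sum_kH_k=H(D)$, we also have $\sum_kb_k\le b$.

Given $D^{<\ell}$, the entropies of the $k$ columns of $D^\ell$ sum to at least $H(D^\ell\mid D^{<\ell})$. By Lemma 5, the average over $\pi$ of $I(D^\ell;Y_\ell\mid D^{<\ell})$ is therefore at least $H(D^\ell\mid D^{<\ell})/k-C/K$. Lemma 6 now shows that, for some $\pi$,

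$$\mathbb E\,\mathcal R_T\ge(1-K^{-2})\sum_k\frac{2H_k}{k}-\frac{C\ln\kappa}{K}.\tag{5}$$

The definition of $n_k$ gives $2n_k\ln(K-1)\ge g_k-C(\ln T+g_k/K)$. Since $H_k\ge0$,

$$\frac{2H_k}{k}\ge\Big((d-k)g_k-\frac{2b_k}{k}\Big)_+-C\Big(\ln T+\frac{g_k}{K}\Big).$$

The allocation $(b_k)$ is feasible in (1), so the positive parts sum to at least $\Phi_\lambda(b)$. Substitute in (5), and use $\Phi_\lambda(b)\le d\ln\kappa$ to absorb the factor $1-K^{-2}$. Some realization has regret at least the expectation, and its design lies in $\mathcal X(\lambda,\gamma)$ by Lemma 4. ∎

## 5 The Value of Knowing the Scale

We combine the bounds in two regimes, with $d\ge2$ fixed and $C_3=C_3(d)$ large enough:

- **Regime I:** $T\ge C_3(1+\ln\kappa)^{6d+9}$.
- **Regime II:** $T\to\infty$, with $\ln T=o(\ln\kappa)$ and $\ln\kappa=o(T)$.

**Corollary 1.** *Uniformly in $b\geq 0$ and in spectra $\lambda$ with condition number $\kappa$:*

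*(1) In Regime I, $V(\mathcal X(\lambda),b)=\Phi_\lambda(b)+O(\ln T)$. This remains true if the designs must satisfy* (B).

*(2) In Regime II, $V(\mathcal X(\lambda),b)=\Phi_\lambda(b)+o(\ln\kappa)$. This remains true if the designs must satisfy* (B) *and* (C) *with $\gamma=C_3\ln T$.*

*Proof.* Theorem 1 gives the upper bounds. For (1), apply Theorem 2 with $K=\lceil C_2(1+\ln\kappa)\rceil$. For (2), take the largest $K$ with $K^{6d+8}\le\min\{\ln T,\ T/(C_2(1+\ln\kappa))\}$, which tends to infinity. ∎

We have $\Phi_\lambda(b)\ge2(b^*(\lambda)-b)/(d-1)$. So in Regime I, regret $O(\ln T)$ is possible exactly when $b\ge b^*(\lambda)-O(\ln T)$. On the other hand, Lemma 2 with $\nu=\lambda$ uses $b^*(\lambda)+O(1)$ nats to send a matrix $\Sigma'\preceq C_1\Sigma$ with the same determinant as $\Sigma$. Such a matrix is within a constant factor of $\Sigma$. Sending a rounded scale matrix is therefore optimal to within $O(\ln T)$ nats.

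Next suppose that the learner has only a guess $\Sigma_0$ with $\Sigma_0\preceq\Sigma\preceq\kappa\Sigma_0$. By a change of coordinates we may take $\Sigma_0=I$.

**Corollary 2.** *For the class of designs with $I\preceq\Sigma\preceq\kappa I$, both parts of Corollary 1 hold with $\Phi_\lambda(b)$ replaced by*

$$\Psi_\kappa(b)=\max_{1\le k<d}\Big((d-k)\ln\kappa-\frac{2b}{k}\Big)_+ .$$

*Proof.* For the lower bound, take the spectrum with $k$ eigenvalues equal to $1$ and $d-k$ equal to $\kappa$. Then $\Phi_\lambda(b)$ is the $k$th term of the maximum.

For the upper bound we may assume $\kappa>1$. For any spectrum in $[1,\kappa]$, the allocation $b_k=bg_k/\ln\kappa$ shows that $\Phi_\lambda(b)\le\Psi_\kappa(b)$. The encoder rounds each $\ln\lambda_i(\Sigma)$ down to an integer and applies Theorem 1 to the rounded spectrum. The determinant term in that theorem is then at most $d$.

There are at most $(1+\ln\kappa)^d\le T^d$ rounded spectra. The learner runs the strategy for each of them on the message it receives, clips their predictions to $[-1,1]$, and combines them with the Aggregating Algorithm. For square loss on $[-1,1]$, this algorithm loses at most $2\ln M$ more than the best of $M$ experts [Vovk, 2001]. The additional regret is at most $2d\ln T$. ∎

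The function $\Psi_\kappa$ starts at $(d-1)\ln\kappa$ and reaches zero at $b=\frac12\lfloor d^2/4\rfloor\ln\kappa$. For $d=4$, it is $\max\{3\ln\kappa-2b,\ 2\ln\kappa-b,\ 0\}$.

**The Limits of Adaptation** Take $\ln\kappa=T^\alpha$ with $0<\alpha<1$, and impose (B) and (C) with $\gamma=C_3\ln T$. A learner that is given $\Sigma$ plays the exact minimax strategy, and its regret is at most $2d\ln(T+1)$. The best learner that knows only $I\preceq\Sigma\preceq\kappa I$ has worst-case regret $(d-1+o(1))T^\alpha$. Even with any fixed fraction less than one of the $\frac12\lfloor d^2/4\rfloor T^\alpha$ nats, its regret remains of order $T^\alpha$.

## 6 Conclusion

In fixed dimension and in Regimes I and II, we have determined how much regret each nat of advance information about the design can save. Up to the stated errors, the best message of any length is a rounded scale matrix. The box and continuation conditions make the game exactly solvable when $\Sigma$ is known, but they do not reduce the leading cost of not knowing it.

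Our results leave two ranges open. When $\kappa$ is polynomial in $T$, the $O(\ln T)$ error is as large as the main term. When $\ln\kappa$ is of order $T$ or larger, the formula must eventually change, since predicting zero has regret at most $T$. We have also not tracked how the constants depend on $d$.

## References

K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.

L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica*, 1986.

P. Bartlett, W. Koolen, A. Malek, E. Takimoto and M. Warmuth. Minimax fixed-design linear regression. *COLT*, 2015.

J. Boyar, L. Favrholdt, C. Kudahl, K. Larsen and J. Mikkelsen. Online algorithms with advice: a survey. *ACM Computing Surveys*, 2017.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

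F. Chen, J. Qian, A. Rakhlin and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.

P. Gaillard, S. Gerchinovitz, M. Huard and G. Stoltz. Uniform regret bounds over $\mathbb R^d$ for the sequential linear regression problem with the square loss. *ALT*, 2019.

M. Hochman and P. Shmerkin. Local entropy averages and projections of fractal measures. *Annals of Mathematics*, 2012.

N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 1988.

A. Malek and P. Bartlett. Horizon-independent minimax linear regression. *NeurIPS*, 2018.

J. Mayo, H. Hadiji and T. van Erven. Scale-free unconstrained online learning for curved losses. *COLT*, 2022.

J. Qian, A. Rakhlin and N. Zhivotovskiy. Refined risk bounds for unbounded losses via transductive priors. arXiv:2410.21621, 2024.

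V. Vovk. Competitive on-line statistics. *International Statistical Review*, 2001.

## A Meeting the Constraints

This appendix proves Lemma 4. We work with the sequence $(w_t)$, and $Q_t,P_t,\Pi_t,R_t$ now refer to it. Let $t_0\le(d+1)m$ be the length of the body, and note that $T\le6dm$.

Fix $r=r(d)\in(0,1)$ with $2r+\sqrt{24dr}\le(6d)^{-2}$. Define

$$\eta_m=\frac1{m+r},\qquad\eta_{u-1}=\eta_u+\eta_u^2,\qquad\sigma=1/\eta_0 .$$

In one dimension, recursion (2) started from $\sigma$ and run on $m$ unit covariates has $h_u=\eta_u$ and leaves the budget $r$. By (3), $\eta_u\le1/u$ and $r\le\sigma\le1+\ln T$.

Start recursion (2) from

$$Q_0=\sigma G^{-1}\Sigma_DG^{-\top},$$

which is within a factor $1+C/\Omega$ of $\sigma I$ by Lemma 3(c). It suffices to extend $(w_t)$ so that $R_T=0$ and (B) and (C) hold. The design $x_t=\sigma^{-1/2}Gw_t$ then has scale matrix $\Sigma_D$ and satisfies both conditions.

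**An idealized body.** For a probe in phase $k$, let $\bar w_t$ be $w_t$ with the coordinates after $k$ set to zero. For an anchor, let $\bar w_t=w_t$. Then $\|w_t-\bar w_t\|\le C/\Omega$. Run (2) on $(\bar w_t)$ from $\bar Q_0=\sigma I$.

Coordinate $k$ is decoupled from the others until its anchors end, so those anchors follow the scalar recursion above. Together, the anchors spend exactly $(\sigma-r)I$. At the $u$th anchor of a block, the sum in (B) is $(u-1)\eta_u\le1-1/m$.

During the probes of phase $k$, the matrix $\bar Q_t$ is block diagonal, and its leading $k\times k$ block is at least $mI$. At a probe, the sum in (B) is thus at most $(\sqrt d/K)t_0/m\le1/2$. Each probe spends a matrix of norm at most $\|\bar w_t\|^4/m$, so all the probes spend at most $d^2/K^4\le r/2$. Hence

$$\tfrac r2I\preceq\bar R_{t_0}\preceq rI .$$

**Stability.** Write (2) as $Q_t=F(Q_{t-1},w_t)$. The nonnegative root $h$ of $h+h^2=\beta$ is increasing, concave and 1-Lipschitz in $\beta$, and it vanishes at $0$. It follows that $F(\cdot,w)$ is monotone and that $F(cQ,w)\preceq cF(Q,w)$ for $c\ge1$. So if two matrices are within a factor $c$, their images under $F(\cdot,w)$ are too.

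Moreover, $F(Q,\cdot)$ is $C$-Lipschitz on the unit ball when $Q\succeq rI$. Thus $F(\bar Q_{t-1},w_t)$ and $\bar Q_t$ are within a factor $1+C/\Omega$. By induction, $Q_t$ and $\bar Q_t$ are within a factor $1+CT/\Omega$ for all $t\le t_0$.

Since $rI\preceq\bar Q_t\preceq CT\,I$ and $\Omega=T^4$, we obtain

$$\|P_t-\bar P_t\|=O(T^{-3}),\qquad\|R_{t_0}-\bar R_{t_0}\|=O(T^{-2}).$$

Each sum in (B) therefore changes by $O(T^{-2})$, which is less than the slack $1/m$. So (B) holds on the body, and $0\prec R_{t_0}\preceq2rI$.

**Spending the remainder.** We use a gradual version of the completion in Lemma 2 of Malek and Bartlett [2018]. Split each term of the spectral decomposition of $R_{t_0}$ into $m$ equal parts. This writes $R_{t_0}$ as a sum of $dm$ matrices $pp^\top$ with $0<\|p\|^2\le2r/m$. For each of them in turn, play

$$w_t=\big(1+(p^\top P_{t-1}p)^{-1/2}\big)^{1/2}\,p .$$

Then $h_t=(p^\top P_{t-1}p)^{1/2}$, and by (3) the round spends exactly $pp^\top$. After these rounds the budget is zero, and we pad with zero covariates to length $T$.

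If all earlier covariates have norm at most one, then $Q_{t-1}\preceq(2\sigma+T)I\preceq12dm\,I$. Therefore

$$\|w_t\|^2\le\|p\|^2+\|p\|\sqrt{12dm}\le2r+\sqrt{24dr}\le(6d)^{-2}.$$

By induction this holds in every added round. In those rounds $Q_t\succeq\Pi_t\succeq mI$, so the sum in (B) is at most $\|w_t\|T/m\le1$.

**The continuation condition.** Fix $t$ and $y\in[-1,1]^t$. Let $W$ have rows $w_1^\top,\dots,w_t^\top$, and put $L(\theta)=\|y-W\theta\|^2$. For every $\theta'$ we have $s_t^\top P_ts_t\ge2\theta'^\top s_t-\theta'^\top(\Pi_t+R_t)\theta'$. Since $R_t\preceq2\sigma I$,

$$s_t^\top(\Pi_t^\dagger-P_t)s_t\le L(\theta')-\min_\theta L(\theta)+2\sigma\|\theta'\|^2.\tag{6}$$

We claim that some $\theta'$ has $\|\theta'\|\le C$ and $L(\theta')-\min L\le CN$.

First suppose that $k$ anchor blocks are complete at time $t$ and no other has begun. Let $\theta$ minimize $L$, and let $\theta'$ be $\theta$ with the coordinates after $k$ set to zero. For $j\le k$, the anchors give $m\theta_j^2\le\|W\theta\|^2\le T$. Hence $\|\theta'\|\le C$.

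Put $f=W(\theta-\theta')$, which is zero if $k=d$. If $k<d$, note that $G$ is triangular, so $v_1,\dots,v_k$ span the same space as $e_1,\dots,e_k$. The vector $G^{-\top}(\theta-\theta')$ is orthogonal to this space. Thus $f$ is a combination of the columns $i>k$ of the matrix $WG^\top$, whose rows are the covariates of the body.

Column $i$ equals $S_\ell/K$ on the copies of $q_i^\ell/K$ played so far, and it is zero elsewhere. These columns have disjoint supports, each value occurs at most $N$ times in a column, and the values grow by factors of at least $K$. Only the largest value in a column can occur fewer than $N$ times. Each column therefore has $\ell_1$ norm at most $3\sqrt N$ times its Euclidean norm, and so $\|f\|_1\le3\sqrt{dN}\|f\|$. The residual $y-W\theta$ is orthogonal to $f$, which gives

$$L(\theta')-L(\theta)=\|f\|^2=f^\top(y-W\theta')\le(1+\|\theta'\|)\|f\|_1\le C\sqrt N\|f\|.$$

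Hence $\|f\|^2\le CN$, as claimed.

Now suppose that $t$ falls inside the $k$th anchor block. Take the vector $\theta'$ just constructed for the rounds before that block, or $\theta'=0$ if $k=1$. Set its $k$th coordinate to the mean label of the partial block. This is optimal on the partial block, and it changes each earlier prediction by at most $1/\Omega$. The minimum of $L$ is at least the sum of the minima over the two parts, so the claim holds in this case too.

By (6) and Lemma 1, the left side of (C) is at most $C(N+\ln T)$, which is at most $\gamma$ for $C_2$ large enough. ∎
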